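\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}

\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\CPTP}{\mathrm{CPTP}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Kn}{\mathsf K_n}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bO}{\boldsymbol O}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bG}{\boldsymbol\Gamma}
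\newcommand{\prooftag}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{\textbf{Minimax games for quantum channel estimation:\\
a single-letter formula and a hierarchy of precision limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester and a jammer control separate inputs of a finite-dimensional quantum
channel. After $n$ uses, the tester must estimate the average value of an
observable that was measured on the jammer's inputs. This models the sensing of
a finitely valued signal that may change at every use, under adversarial noise.
We determine the minimax root-mean-square error, down to the Heisenberg level
$1/n$, by a single-letter formula in which the players exchange roles and the
tester jams the complementary channel. The formula is accurate up to universal
powers of $\log n$ in all dimensions, and up to constants for each fixed game.
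The error of a fixed game is either $O(1/n)$ or $\Theta(n^{-1+1/\nu})$ for a
rational $\nu\ge1$, and the same law holds for parallel and adaptive testers.
The first case occurs exactly when the channel admits perfect phase kickback on
an interval. Infinitely many exponents occur: for every even $d$, a noiseless
$d$-level phase gate with $d/2+1$ small, equally spaced phases has error
$\Theta(n^{-1+1/(2d)})$. We also treat affine parameters of compact convex
channel models, which include IID jammers. There a two-point modulus $\omega$
gives the minimax error within a factor $4\pi$ for every $n$, and neither
constant in our upper bound $\frac12\omega(\pi)$ can be lowered.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Estimating a parameter of a channel is the basic task of quantum sensing. When
the parameter stays fixed during $n$ uses and the noise is known, the possible
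precision limits are well understood. The optimal Fisher information, if
nonzero, grows linearly or quadratically in $n$. These cases correspond to the
standard quantum limit $n^{-1/2}$ and the Heisenberg limit $n^{-1}$. A
single-use criterion decides between them~\cite{FI08,ZJ21}, and adaptivity
brings no asymptotic gain~\cite{KGAD23}. Recent work extends error-corrected
sensing to uncertain noise and to nuisance parameters~\cite{LWC26,HYJS26}.
Beyond Fisher information, the exact Heisenberg constant is known for unitary
phase estimation~\cite{GDWB20}, and there are finite-sample lower bounds for
general channels~\cite{MKS23,HMNW25}.

In these results a fixed set of unknowns governs all uses. A real signal
drifts, its noise drifts with it, and the quantity of interest is often a time
average. Fang, Cao, Cheng, Gao and Hayashi~\cite{FCC26} recently introduced a
model that suits this situation: a channel with one input for the tester and a
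second input for a jammer. They found the Stein exponents of the resulting
discrimination games. If the jammer's input carries both the signal and the
noise, their model leads to the following estimation problem.

\begin{center}
\emph{How precisely can the tester measure the total of what the jammer sent,\\
when each of the jammer's inputs can be probed only once?}
\end{center}

For classical observations, Polyanskiy and Wu~\cite{PW19} determined the error
of such an average up to constants and an additive term of order $n^{-1/2}$.
For quantum channels, a term of that size would hide the whole range between
the standard and Heisenberg limits. We resolve this range and find infinitely
many precision limits inside it.

\subsection{Game models}\label{sec:models}

An \emph{adaptive} tester keeps an arbitrary quantum memory, processes it
between channel uses, and measures it at the end. A \emph{parallel} tester
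prepares all its inputs at once, entangled with a reference, and then measures
the outputs together with the reference. The jammer is secret in the sense
of~\cite{FCC26}, so one tester must work against all of its choices.

\paragraph{The summation game.}
Fix a channel $\cN\in\CPTP(AE\!:\!B)$ and a Hermitian operator $O$ on $E$ with
$\|O\|\le1$. The jammer prepares an arbitrary state on $E^n$. Before $E_l$
enters the $l$th use, a referee measures $O$ on it projectively and records the
outcome $y_l$. The tester supplies the systems $A_l$, receives the systems
$B_l$, and outputs a real number $\hat Y$. Define
\begin{align}
\Err_n:=\inf_{\text{adaptive testers}}\ \sup_{\text{states on }E^n}
\Bigl(\mathbb E\bigl|\hat Y-(y_1+\dots+y_n)\bigr|^2\Bigr)^{1/2},
\end{align}
and define $\Err_n^{\rm par}$ in the same way with parallel testers. The error
of the average is $\Err_n/n$. Hence Heisenberg scaling means $\Err_n=O(1)$, and
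the standard quantum limit means $\Err_n=\Theta(\sqrt n)$.

The jammer can force any sequence of eigenvalues, and it can use the eigenspaces
of $O$ to inject noise that is entangled across uses. Taking $E$ classical gives
any finite family of channels with any real labels in $[-1,1]$. No convexity or
smoothness in the label is assumed.

\paragraph{Convex models.}
In the second game the jammer picks a point $\vartheta$ of a compact convex set
$\Theta$. The tester then meets independent channels
$\cN_1^\vartheta,\dots,\cN_n^\vartheta$, in this order, and estimates
$f(\vartheta)$. The channels and $f$ depend affinely on $\vartheta$. For an IID
jammer, $\vartheta$ is a state $\sigma$ on $E$, every channel equals
$\cN(\,\cdot\ox\sigma)$, and $f(\sigma)=\tr\sigma O$. The target is now an
expectation value instead of a realized total.

\subsection{Main results}

Both results use the \emph{dilation distance}
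$\Delta(\cN,\cM)=\min\|I-V^\dagger V'\|$, minimized over Stinespring isometries
$V$ of $\cN$ and $V'$ of $\cM$. For the summation game, let $V:AE\to BF$ dilate
the referee's measurement followed by $\cN$, with the referee's record included
in $F$. Define sets of channels from $E$ to $F$, and a function $\kappa$, by
\begin{align}
\cC_t&:=\bigl\{\,\sigma\mapsto
\tr_B\bigl[V(\rho\ox e^{-itO}\sigma e^{itO})V^\dagger\bigr]:
\rho\text{ a state on }A\bigr\},\label{eq:Ct}\\
\kappa(\tau)&:=\min_{\cG\in\CPTP(E:F)}\ \sup_{0\le t\le\tau}\
\min_{\cM\in\cC_t}\Delta(\cG,\cM).\label{eq:kappa}
\end{align}
In these definitions the roles are reversed. The input $E$ probes a rotation
angle $t$, and the owner of $A$ tries to hide $t$ from the environment. The
number $\kappa(\tau)$ says how well this can be done in one use.

\begin{result}[Role reversal, informal]
For every finite-dimensional summation game, both $1+\Err_n$ and
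$1+\Err_n^{\rm par}$ equal
\begin{align}
\Kn:=\inf_{0<\tau\le1}\frac{1+n\kappa(\tau)}{\tau}\label{eq:Kn}
\end{align}
up to universal constants and powers of $\log n$. For a fixed game the
logarithms disappear. Either $\kappa$ vanishes near $0$ and Heisenberg scaling
holds, or $\kappa(\tau)=\Theta(\tau^\nu)$ for a rational $\nu\ge1$ and the
average has error $\Theta(n^{-1+1/\nu})$.
\end{result}

This is Theorem~\ref{thm:main}. Theorem~\ref{thm:gates} evaluates the exponent
for noiseless phase gates. A qubit whose phase takes two nearby values has error
$\Theta(n^{-3/4})$. A four-level probe with three nearby, equally spaced values
has error $\Theta(n^{-7/8})$, and the sequence continues indefinitely. In each
case one further level restores Heisenberg scaling. Intermediate exponents are
known in frequency estimation~\cite{CHP12,CBM13}, where the interrogation time
shrinks with the number of probes. Here the channel is fixed, and the lower
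bounds hold for all adaptive testers.

The achievability proof uses phase kickback~\cite{CEMM98} onto a von Neumann
pointer. In~\cite{FCC26}, a jammer that does not know the hypothesis mixes the
inputs it would use under each hypothesis. Our pointer purifies a similar
mixture over the angle $t$. The converse starts from the familiar duality
between a channel and its complement~\cite{KSW08,BO10}, but binary
discrimination is not enough to finish it. In the qubit example any two nearby
sets $\cC_t$ intersect, and the obstruction appears only for three. The key step
is therefore a statement about many convex sets at once
(Proposition~\ref{prop:common}), with constants independent of the dimension.

The same single-use tools give a sharper answer for convex models. Let
$\omega(r)$ be the largest value of $f(\vartheta')-f(\vartheta)$ subject to
$\sum_l\Delta(\cN_l^\vartheta,\cN_l^{\vartheta'})\le r$.

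\begin{result}[Two-point bounds are tight, informal]
For an affine parameter of a finite-dimensional compact convex model, the
minimax root-mean-square errors of adaptive and parallel testers lie between
$\frac14\omega(\frac12)$ and $\frac12\omega(\pi)$. These bounds differ by a
factor of at most $4\pi$, and neither constant in the upper bound can be
lowered.
\end{result}

This is Theorem~\ref{thm:convex}. It is a channel version of the classical
theorems of Donoho and Liu~\cite{DL91}, Juditsky and Nemirovski~\cite{JN09}, and
Polyanskiy and Wu~\cite{PW19}. Its lower bound is a standard two-point argument,
as in~\cite{YF17,HMNW25}; the new part is the matching tester. The factor $\pi$
of the unitary Heisenberg limit~\cite{GDWB20} turns out to be the right constant
for all these models at once.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects notation and properties of $\Delta$.
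Section~\ref{sec:meters} develops the single-use tools.
Section~\ref{sec:main} solves the summation game, and
Section~\ref{sec:gates} applies the solution to phase gates.
Section~\ref{sec:convex} treats convex models, with the optimality of the
constants deferred to Appendix~\ref{app:sharp}.
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

Channel inputs and outputs are finite dimensional, while memories may be
infinite dimensional. A \emph{pointer} is a system $L^2(\RR)$ with position $t$
and momentum $P=-i\partial_t$. Identity factors are omitted, and $\|\cdot\|$ is
the operator norm or the Hilbert space norm. A vector $\psi$ of $AR$ is also
read as the map that appends $\psi$. Thus, if $V$ acts on $AM$, then $V\psi$ is
an operator with domain $M$. We write $\cN(\psi)$ for the output of $\cN$ on
$\ket\psi\bra\psi$. A \emph{dilation} is a Stinespring isometry. The letter $C$
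denotes a universal constant that may change between occurrences.

We use three standard results. First, the fidelity
$\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the largest overlap of
two purifications, by Uhlmann's theorem, and it satisfies Alberti's
formula~\cite{Alb83},~\cite[Section~3.2]{Wat18}
\begin{align}
\mathsf F(\rho,\sigma)=\inf_{Z>0}\tfrac12\bigl(\tr Z\rho+\tr Z^{-1}\sigma\bigr).
\label{eq:alberti}
\end{align}
Second, $\min_x\sup_yh(x,y)=\sup_y\min_xh(x,y)$ when $x$ ranges over a compact
convex set, $y$ ranges over a convex set, and $h$ is continuous, convex in $x$
and concave in $y$~\cite{Sio58}. Third, suppose that a real function on $(0,1]$
is defined by a first-order formula built from polynomials and from analytic
functions restricted to compact boxes. Then it either vanishes near $0$ or
equals $(c+o(1))\tau^\nu$ as $\tau\to0^+$, with $c\ne0$ and $\nu$
rational~\cite{vdD86,vdDM96}. We call this the \emph{Puiseux property}.

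\subsection{The dilation distance}

\begin{definition}
An \emph{overlap} of $\cN,\cM\in\CPTP(A\!:\!B)$ is an operator
$K=V^\dagger V'$, where $V$ and $V'$ dilate $\cN$ and $\cM$ with a common
environment. The dilation distance is $\Delta(\cN,\cM):=\min_K\|I-K\|$. For a
compact set $\cC$ of channels, $\Delta(\cG,\cC):=\min_{\cM\in\cC}\Delta(\cG,\cM)$.
\end{definition}

The function $\Delta$ is symmetric. The operator $I-K$ appears in lower bounds
for channel discrimination~\cite{YF17,HMNW25} and, for unitary oracles, in the
adversary method~\cite{BY23}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The triples $(\cN,\cM,K)$, with $K$ an overlap of $\cN$ and $\cM$,
form a compact convex semialgebraic set. Hence $\Delta$ is jointly convex, lower
semicontinuous and semialgebraic.
\item[(b)] If $V,V'$ are fixed dilations with environments $F,F'$, then the
overlaps are the operators $V^\dagger UV'$ with $U:F'\to F\oplus F'$ an
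isometry.
\item[(c)] Isometries satisfy $\|V-V'\|^2\le2\|I-V^\dagger V'\|$. Hence
$\|\cN-\cM\|_\diamond\le2\sqrt{2\Delta(\cN,\cM)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ket V=\sum_j\ket j\ox V\ket j$. Tracing out the environment from
$\ket0\ket V+\ket1\ket{V'}$ gives a positive semidefinite $2\times2$ block
matrix whose diagonal blocks are the Choi operators of $\cN$ and $\cM$. By
purification, every such matrix arises in this way. If $S$ is its lower left
block, then $V^\dagger V'=(\tr_BS)^{\mathsf T}$. This proves (a), and shows that
$\Delta$ is a semidefinite program.

Two dilations of one channel differ by a partial isometry between the
environments. So every overlap equals $V^\dagger WV'$ for a contraction
$W:F'\to F$, and we take $Ux=Wx\oplus(I-W^\dagger W)^{1/2}x$. The converse in
(b) is clear. Part (c) follows by expanding $(V-V')^\dagger(V-V')$.
\end{proof}

\section{Meters and pointers}\label{sec:meters}

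This section turns a lower bound on $\Delta$ into an operation that shifts the
momentum of a pointer. The same operation gives the converse in
Section~\ref{sec:main} and the achievability bound in Section~\ref{sec:convex}.

\subsection{Dual certificates}

\begin{definition}
A \emph{meter} for channels from $A$ to $B$ is a triple $(\psi,\phi,L)$. Here
$\psi,\phi$ are orthogonal vectors of $AR$ with $\|\psi\|^2+\|\phi\|^2=1$, and
$L$ is Hermitian on $BR$ with $\|L\|\le1$. For a channel $\cN$ with dilation
$V$, set
\begin{align}
\xi:=LV\psi+V\phi,\qquad
m(\cN):=\langle V\psi,\xi\rangle=\tr L\cN(\psi),\qquad
q(\cN):=\|\xi\|^2 .
\end{align}
\end{definition}

The \emph{mean} $m$ and the \emph{noise} $q$ do not depend on the dilation. The
vector $\phi$ cancels the part of the fluctuation $LV\psi$ that can be moved to
the input.

\begin{lemma}[Duality]\label{lem:dual}
Let $\cN_j^z,\cM_j^z$, $1\le j\le N$, and $w(z)\in\RR$ depend affinely on a
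point $z$ of a finite-dimensional compact convex set. Suppose that
$\sum_j\Delta(\cN_j^z,\cM_j^z)>w(z)$ for every $z$. Then there are $N$ meters,
independent of $z$, such that for every $z$
\begin{align}
\sum_j\Bigl[\bigl(m_j-\tfrac12q_j\bigr)(\cM_j^z)
-\bigl(m_j+\tfrac12q_j\bigr)(\cN_j^z)\Bigr]>w(z).
\end{align}
\end{lemma}

\begin{proof}
We have $\|I-K\|=\max_{\|X\|_1\le1}\re\tr X(I-K)$. The tuples
$(z,K_1,\dots,K_N)$, with $K_j$ an overlap of $\cN_j^z$ and $\cM_j^z$, form a
compact convex set. The minimax theorem gives $X_j$ with $\|X_j\|_1\le1$ and
\begin{align}
\sum_j\re\tr X_j(I-K_j)>w(z)
\end{align}
on this set. Write $X_j=\tr_R\ket{v_j}\bra{u_j}$ with unit vectors $u_j,v_j$.
These come from the singular value decomposition, with any missing norm placed
on two further orthogonal states of $R$. Optimizing the overlaps by Uhlmann's
theorem gives
\begin{align}
\sum_j\Bigl[\re\langle u_j,v_j\rangle
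-\mathsf F\bigl(\cN_j^z(u_j),\cM_j^z(v_j)\bigr)\Bigr]>w(z).
\end{align}
This remains true if we choose the phase of $v_j$ so that
$c_j:=\langle u_j,v_j\rangle\ge0$. Insert Eq.~\eqref{eq:alberti}. The resulting
expression is affine in $z$ and concave in $Z_1,\dots,Z_N$. A second use of the
minimax theorem gives $Z_j>0$ such that for every $z$
\begin{align}
\sum_j\Bigl[c_j-\tfrac12\tr Z_j\cN_j^z(u_j)
-\tfrac12\tr Z_j^{-1}\cM_j^z(v_j)\Bigr]>w(z).\label{eq:Zcert}
\end{align}

Drop the index $j$. The triple $\psi=(u+v)/2$, $\phi=(u-v)/2$,
$L=(Z-I)(Z+I)^{-1}$ is a meter. For any channel $\cG$ with dilation $V$,
\begin{align}
Vu=(I-L)V\psi+\xi,\qquad Vv=(I+L)V\psi-\xi .
\end{align}
Using $Z+I=2(I-L)^{-1}$ and $Z^{-1}+I=2(I+L)^{-1}$, we obtain
\begin{align}
\tr Z\cG(u)-c&=\langle Vu,ZVu-Vv\rangle
=2m+\langle\xi,(Z+I)\xi\rangle\ge2m+q,\\
\tr Z^{-1}\cG(v)-c&=\langle Vv,Z^{-1}Vv-Vu\rangle
=-2m+\langle\xi,(Z^{-1}+I)\xi\rangle\ge-2m+q.
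\end{align}
Substitution in Eq.~\eqref{eq:Zcert} proves the claim.
\end{proof}

\subsection{Coupling a meter to a pointer}

We allow the channel to have a memory. For an isometry $V:AM\to BM'$, the
expression $\xi=LV\psi+V\phi$ is an operator with domain $M$. Define Hermitian
operators on $M$ by
\begin{align}
\hat m:=(V\psi)^\dagger\xi=(V\psi)^\dagger LV\psi,\qquad
\hat q:=\xi^\dagger\xi .
\end{align}
Their expectations in a state $\mu$ are the mean and noise of the channel
$\tr_{M'}[V(\,\cdot\ox\mu)V^\dagger]$, as one sees by purifying $\mu$.

\begin{lemma}[Pointer coupling]\label{lem:couple}
Fix a meter and let $Q$ be a qubit. There are vectors $\Psi(z)$ of $ARQ$ and
operators $U(z)$ on $BRQ$, holomorphic for $|z|<1$, with the following
properties. For real $z$ they are a unit vector and a unitary. For every
isometry $V:AM\to BM'$, the operator $T(z):=U(z)V\Psi(z)$ satisfies
\begin{align}
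T(t)^\dagger T'(t)=i\hat m,\qquad
T'(t)^\dagger T'(t)&=\frac{\hat q}{1-t^2},
&&-1<t<1,\label{eq:real}\\
T(t+is)^\dagger T(t+is)&\le I-2s\hat m+|s|\hat q,
&&|t|\le\tfrac12,\ |s|\le\tfrac1{22}.\label{eq:complex}
\end{align}
\end{lemma}

\begin{proof}
Put $p_\pm=(1\pm z)/2$, $x=\operatorname{artanh}z$ and
$\Psi(z)=\sum_\pm\sqrt{p_\pm}\,(\psi\pm i\phi)\ket\pm$. Let $U(z)$ consist of
three steps. First apply $(I\pm iL)(I+L^2)^{-1/2}$ controlled on $\ket\pm$. Then
map $\ket\pm$ to $\sqrt{p_\pm}\ket0\mp i\sqrt{p_\mp}\ket1$. Finally apply
$e^{ixL}$ controlled on $\ket1$.

With $\eta:=V\psi-LV\phi$ we have $(I\pm iL)V(\psi\pm i\phi)=\eta\pm i\xi$.
Therefore
\begin{align}
T(z)&=(I+L^2)^{-1/2}\Bigl[(\eta+iz\xi)\ket0+\sqrt{1-z^2}\,e^{ixL}\xi\ket1\Bigr],\\
T'(z)&=i(I+L^2)^{-1/2}\Bigl[\xi\ket0+\frac{L+iz}{\sqrt{1-z^2}}\,e^{ixL}\xi\ket1\Bigr]
=:D(z)\xi .
\end{align}
Equation~\eqref{eq:real} follows by multiplying out and using
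$\eta+L\xi=(I+L^2)V\psi$.

On the unit disc $|\operatorname{Im}x|<\pi/4$, and
$|\lambda+iz|^2\le(1+\lambda^2)(1+|z|^2)$ for real $\lambda$. On the rectangle
in Eq.~\eqref{eq:complex}, this gives
\begin{align}
\|D(z)\|^2\le1+e^{\pi/2}\,\frac{1+|z|^2}{1-|z|^2}\le11 .
\end{align}
Analytic continuation of Eq.~\eqref{eq:real} gives
$T(\bar z)^\dagger T'(z)=i\hat m$. So for $z=t+is$,
\begin{align}
\partial_s\bigl[T(z)^\dagger T(z)\bigr]
=-2\hat m+\Bigl[i\bigl(T(z)-T(\bar z)\bigr)^\dagger T'(z)+\text{h.c.}\Bigr].
\end{align}
The last bracket equals $\xi^\dagger H\xi$ with $H$ Hermitian and
$\|H\|\le44|s|$. Integrating from $s=0$ yields
$T(z)^\dagger T(z)\le I-2s\hat m+22s^2\hat q$, which implies
Eq.~\eqref{eq:complex}.
\end{proof}

To \emph{couple} a meter to a pointer is to prepare $\Psi(t)$, use the channel,
and apply $U(t)$, with both steps controlled by the pointer position $t$. By
Eq.~\eqref{eq:real}, the mean momentum transfer is $\hat m$ at every position.
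Repeated coupling uses probes that are symmetric superpositions over two input
states. Such probes are familiar from noisy phase estimation~\cite{KCD14}.

\section{Adaptive tester against entangled jammer}\label{sec:main}

We now solve the summation game. Throughout, $V$ is the dilation used in
Eq.~\eqref{eq:Ct}. If $Y$ is the observable on $F$ that reads the referee's
record, then $YV=VO$. We write $\bO=\sum_lO_l$ and $\bY=\sum_lY_l$.

\begin{theorem}[Summation game]\label{thm:main}
Let $A,E,B$ be finite dimensional, let $\cN\in\CPTP(AE\!:\!B)$, and let $O$ be
Hermitian on $E$ with $\|O\|\le1$. Define $\kappa$ and $\Kn$ by
Eqs.~\eqref{eq:kappa} and~\eqref{eq:Kn}. For every $n\ge1$, with
$k=\lceil\log_2(2n)\rceil$ and a universal constant $C$,
\begin{align}
\frac{\Kn}{Ck^{11}}\le1+\Err_n\le1+\Err_n^{\rm par}\le Ck^4\,\Kn .
\label{eq:main}
\end{align}
Moreover, exactly one of the following holds.
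\begin{enumerate}
\item[(i)] For some $\tau>0$, the sets $\cC_t$ with $0\le t\le\tau$ have a
common element. Then $\Err_n\le\Err_n^{\rm par}\le\pi/\tau$ for every $n$.
\item[(ii)] As $\tau\to0^+$, $\kappa(\tau)=(c+o(1))\tau^\nu$ for some $c>0$ and
some rational $\nu\ge1$. Then $\Err_n$ and $\Err_n^{\rm par}$ are both
$\Theta(n^{1/\nu})$ as $n\to\infty$, with constants depending on $\cN$ and $O$.
\end{enumerate}
\end{theorem}

The proof has two ingredients. A tester that learns $\bO$ accurately makes the
environment insensitive to small rotations $e^{-it\bO}$.
Subsection~\ref{sec:common} deduces from this that the sets $\cC_t$ are close to
one channel, for $t$ on a finite grid. Subsection~\ref{sec:kickback}
interpolates from the grid to an interval. The interpolation yields both a bound
on $\kappa$ and a parallel tester. Subsection~\ref{sec:mainproof} combines these
steps.

\subsection{Close processes have a common neighbour}\label{sec:common}

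\begin{definition}
Let $\cC\subseteq\CPTP(E\!:\!F)$. A \emph{$\cC$-valued process} of length $n$ is
a channel $\Omega:E^n\to F^n$ obtained by composing isometries
$V_l:E_lM_{l-1}\to F_lM_l$, with $M_0=\CC$, and discarding $M_n$. We require
that $\tr_{M_l}[V_l(\,\cdot\ox\mu)V_l^\dagger]\in\cC$ for every $l$ and every
state $\mu$ on $M_{l-1}$.
\end{definition}

\begin{proposition}[Common neighbour]\label{prop:common}
Let $\cC^{1},\dots,\cC^{N}\subseteq\CPTP(E\!:\!F)$ be compact and convex, and
let $\Omega_j$ be a $\cC^{j}$-valued process of length $n$. If
$\|\Omega_j-\Omega_1\|_\diamond\le1/(2N)$ for all $j$, then some
$\cG\in\CPTP(E\!:\!F)$ satisfies
\begin{align}
\sum_{j=1}^N\Delta(\cG,\cC^{j})\le\frac{48N^{5/2}}{n}.
\end{align}
\end{proposition}

For two sets of probability distributions, this is essentially the robust
testing principle of Le Cam and Birg\'e~\cite{LeC73,Bir83}. Our proof uses $N$
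pointers, with momenta $P_1,\dots,P_N$. Their initial state is
$G(\bt)=\prod_j\sqrt2\cos(\pi t_j)$ on the cube $[-\frac12,\frac12]^N$, and zero
outside. The following estimate of Paley--Wiener type controls the final
momenta.

\begin{lemma}\label{lem:tail}
Let $\chi$ be holomorphic on the unit polydisc, with values in a Hilbert space.
Let $\bd\in\{-1,0,1\}^N$ be nonzero and let $b\in\RR$. Suppose that
$\|\chi(\bt+is\bd)\|\le e^{-sb}$ for all $\bt$ in the cube and
$0\le s\le\frac1{22}$. For $\Lambda>0$, let $\Pi$ be the spectral projection of
$P_{\bd}:=\sum_jd_jP_j$ onto $(-\infty,b-\Lambda]$. Then
$\|\Pi(G\chi)\|\le12\|\bd\|/\Lambda$.
\end{lemma}

\begin{proof}
Set
\begin{align}
\zeta_s(\bt)=e^{sb}G(\bt)\chi(\bt+is\bd),\qquad
h_s(\bt)=e^{sb}(P_{\bd}G)(\bt)\chi(\bt+is\bd).
\end{align}
Then $\|\zeta_s\|\le1$ and $\|h_s\|\le\|P_{\bd}G\|=\pi\|\bd\|$. Since $G$
vanishes on the boundary of the cube, $\zeta_s$ lies in the domain of $P_{\bd}$.
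The Cauchy--Riemann equations give
$\partial_s\zeta_s=-(P_{\bd}-b)\zeta_s+h_s$. The operator
$\Pi e^{s(P_{\bd}-b)}$ has norm at most $e^{-s\Lambda}$, and
\begin{align}
\partial_s\bigl[\Pi e^{s(P_{\bd}-b)}\zeta_s\bigr]=\Pi e^{s(P_{\bd}-b)}h_s .
\end{align}
Integration over $[0,\frac1{22}]$ gives
$\|\Pi\zeta_0\|\le e^{-\Lambda/22}+\pi\|\bd\|/\Lambda$. Finally,
$e^{-\Lambda/22}\le22/(e\Lambda)$ and $22/e+\pi<12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Put $\delta=48N^{5/2}/n$, and suppose that
$\sum_j\Delta(\cG,\cC^{j})>\delta$ for every $\cG$. Apply Lemma~\ref{lem:dual}
on $\CPTP(E\!:\!F)\times\prod_j\cC^{j}$, taking all the channels $\cM_j^z$ to be
the first coordinate $\cG$. With
$a_j:=\max_{\cC^{j}}(m_j+\frac12q_j)$, the resulting meters satisfy
\begin{align}
\sum_j\bigl(m_j-\tfrac12q_j\bigr)(\cG)\ge\delta+\sum_ja_j
\qquad\text{for every channel }\cG.\label{eq:allG}
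\end{align}

\prooftag{The experiment.}
Prepare the pointers in the state $G$. For each use, prepare a fresh register in
the uniform superposition of $j=1,\dots,N$. Controlled on $j$, couple meter $j$
to pointer $j$. At the end, measure all the momenta. All probes can be prepared
before the first use, and all unitaries can be applied after the last one. So
the probability of any event differs by at most $1/(4N)$ between $\Omega_j$ and
$\Omega_1$.

For a given process, the purified final state is $G\chi$, where
\begin{align}
\chi(\boldsymbol z)=T_n(\boldsymbol z)\cdots T_1(\boldsymbol z),\qquad
T_l(\boldsymbol z)=\frac1{\sqrt N}\sum_j\ket j\,T_{l,j}(z_j).
\end{align}
Here $T_{l,j}$ is the operator of Lemma~\ref{lem:couple} for $V_l$ and meter
$j$. Note that $T_l^\dagger T_l=\frac1N\sum_jT_{l,j}^\dagger T_{l,j}$. Let
$\Lambda=24\sqrt N$.

\prooftag{The total momentum is large.}
Take $\bd=(1,\dots,1)$. Equation~\eqref{eq:allG} applies to the channel induced
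by any memory state, so it holds as an operator inequality for $\hat m_j$ and
$\hat q_j$. For $0\le s\le\frac1{22}$, Eq.~\eqref{eq:complex} gives
\begin{align}
\|T_l(\bt+is\bd)\|^2\le1-\frac{2s}N\Bigl(\delta+\sum_ja_j\Bigr).
\end{align}
Since $1+x\le e^x$, Lemma~\ref{lem:tail} applies with
$b=\frac nN(\delta+\sum_ja_j)$. Under $\Omega_1$ we therefore have
\begin{align}
\sum_jP_j>\frac nN\Bigl(\delta+\sum_ja_j\Bigr)-\Lambda\label{eq:large}
\end{align}
with probability at least $3/4$.

\prooftag{Each momentum is small.}
Consider $\Omega_j$, and let $\bd$ be minus the $j$th basis vector.
Equation~\eqref{eq:complex} and the definition of $a_j$ give
$\|T_l(\bt+is\bd)\|^2\le1+2sa_j/N$. Lemma~\ref{lem:tail} with $b=-na_j/N$ shows
that
\begin{align}
P_j<\frac{na_j}N+\Lambda\label{eq:small}
\end{align}
fails with probability at most $1/(4N)$ under $\Omega_j$. Under $\Omega_1$ it
thus fails with probability at most $1/(2N)$.

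\medskip
Consequently, under $\Omega_1$, Eq.~\eqref{eq:large} and all $N$ inequalities in
Eq.~\eqref{eq:small} hold together with probability at least $1/4$. They imply
$n\delta<N(N+1)\Lambda\le48N^{5/2}$, a contradiction.
\end{proof}

\subsection{Phase kickback and interpolation}\label{sec:kickback}

\begin{definition}
A \emph{kickback family} of length $\tau'$ is a continuously differentiable
family of isometries
\begin{align}
\Gamma(t)=U_tV\psi_t\,e^{-itO}:E\to FD,\qquad0\le t\le\tau' ,
\end{align}
where the unit vectors $\psi_t$ of $AR$ and the isometries $U_t:BR\to D$ depend
measurably on $t$. Its \emph{leakage} and \emph{bias} are
\begin{align}
v:=\tau'\sup_t\|\Gamma'(t)\|,\qquad
b:=\tau'\sup_t\|\Gamma(t)^\dagger\Gamma'(t)\| .
\end{align}
\end{definition}

If $\Gamma$ is constant, then one use of the channel produces the phase
$e^{ity}$ and leaves no other trace of $t$. We call this perfect phase kickback.

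\begin{lemma}\label{lem:kick}
If there is a kickback family of length $\tau'$, leakage $v$ and bias $b$, then
\begin{align}
\Err_n^{\rm par}\le\frac{\pi+\sqrt n\,v+nb}{\tau'},\qquad
\kappa(\tau')\le b+v^2 .
\end{align}
\end{lemma}

\begin{proof}
The tester prepares a pointer in the state
$g(t)=\sqrt{2/\tau'}\sin(\pi t/\tau')$ on $[0,\tau']$. Controlled on $t$, it
prepares $\psi_t^{\ox n}$ and later applies $U_t^{\ox n}$. It outputs the
measured momentum. If $\sigma$ purifies the jammer's input, the final wave
function is $g(t)e^{it\bY}\Gamma(t)^{\ox n}\sigma$, because $YV=VO$. Since
$(P-\bY)e^{it\bY}=e^{it\bY}P$, the root-mean-square error equals
\begin{align}
\bigl\|P\bigl(g\,\Gamma^{\ox n}\sigma\bigr)\bigr\|
\le\frac\pi{\tau'}+\sup_t\bigl\|\partial_t\Gamma(t)^{\ox n}\bigr\| .
\end{align}
Split $\Gamma'=\Gamma\Gamma^\dagger\Gamma'+(I-\Gamma\Gamma^\dagger)\Gamma'$ in
each of the $n$ terms of the derivative. The first parts contribute at most
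$nb/\tau'$. The second parts have mutually orthogonal ranges, so they contribute
at most $\sqrt n\,v/\tau'$. This proves the first bound.

For the second bound, note that $\Gamma(t)$ dilates a member of $\cC_t$, and
\begin{align}
\Gamma(0)^\dagger\Gamma(t)-I
=\int_0^t\Bigl[\Gamma(s)^\dagger\Gamma'(s)
+\bigl(\Gamma(0)-\Gamma(s)\bigr)^\dagger\Gamma'(s)\Bigr]ds .
\end{align}
The right side has norm at most $b+v^2$. Take $\cG$ to be the channel dilated by
$\Gamma(0)$.
\end{proof}

The next lemma builds a kickback family from finitely many angles. It superposes
them with weights whose first $2k$ moments move as if the grid were translated.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $k\ge1$ be an integer, $N=16k^2$, $0<\tau\le1$ and
$\varepsilon=\tau^k/k!$. Suppose that a channel $\cG$ satisfies
$\Delta(\cG,\cC_{\tau j/N})\le r$ for $j=1,\dots,N$. Then there is a kickback
family with
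\begin{align}
\tau'=\frac{\tau}{1024k^4},\qquad v\le4\sqrt{2r}+4\varepsilon,\qquad
b\le12r+4\varepsilon .
\end{align}
\end{lemma}

\begin{proof}
Put $x_j=j/N$, $X=\sum_jx_j\ket j\bra j$ and $u_0=1/(1024k^4)$. We use the
variable $u=t/\tau\in[0,u_0]$, and a dot denotes $\partial_u$.

\prooftag{Moving weights.}
Let $\cP_{2k}$ be the complex polynomials of degree at most $2k$, with the
Hilbert norm $\|p\|^2=\frac1N\sum_j|p(x_j)|^2$. Markov's inequality on $[0,1]$
states that $\|p'\|_\infty\le8k^2\|p\|_\infty$ for $p\in\cP_{2k}$. Every point
of $[0,1]$ is within $1/N$ of the grid, so
$\|p\|_\infty\le2\max_j|p(x_j)|\le8k\|p\|$. Hence the differentiation operator
$\partial$ on $\cP_{2k}$ has norm at most $64k^3$.

Define the real polynomial $w_u=e^{u\partial^\dagger}1$. For $u\le u_0$,
\begin{align}
|\dot w_u(x_j)|\le\sqrt N\,\|\partial\|\,e^{u\|\partial\|}\le512k^4,
\qquad\text{so}\qquad w_u(x_j)\ge\tfrac12 .
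\end{align}
Let $a(u)\in\CC^N$ have entries $a_j(u)=\sqrt{w_u(x_j)/N}$. For $p\in\cP_{2k}$,
\begin{align}
\sum_ja_j(u)^2p(x_j-u)=\langle w_u,e^{-u\partial}p\rangle=\langle1,p\rangle .
\end{align}
Thus $J_up:=p(X-u)a(u)$ defines an isometry from the subspace $\cP_k$ into
$\CC^N$. In particular, $a(u)$ is a unit vector.

We have $\dot J_u=-J_u\partial+\operatorname{diag}(\dot a_j/a_j)J_u$, so
$\|\dot J_u\|\le576k^4\le1/u_0$. The operator
\begin{align}
H_u:=\dot J_uJ_u^\dagger-J_u\dot J_u^\dagger(I-J_uJ_u^\dagger)
\end{align}
is anti-Hermitian, and it satisfies $H_uJ_u=\dot J_u$ and $\|H_u\|\le2/u_0$.
Let $S_u$ be the unitary solution of $\dot S_u=-S_uH_u$ with $S_0=I$.

\prooftag{Truncation error.}
Define the isometry $\Phi_u=e^{i\tau(X-u)\ox O}a(u)$ from $E$ to $\CC^N\ox E$.
For $|\lambda|\le\tau$, the remainder of the degree-$k$ Taylor polynomial of
$e^{i\lambda x}$ is at most $\varepsilon$ in modulus on $[-1,1]$, and so is its
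derivative. The operator $\partial_u-H_u$ annihilates $p(X-u)a(u)$ for
$p\in\cP_k$. Working in an eigenbasis of $O$, we get
\begin{align}
\|\dot\Phi_u-H_u\Phi_u\|\le\varepsilon\bigl(1+\|\dot a(u)\|+\|H_u\|\bigr)
\le4\varepsilon/u_0 .\label{eq:trunc}
\end{align}

\prooftag{The family.}
Fix a dilation $\Gamma_0$ of $\cG$. By Lemma~\ref{lem:basic}(b), there are unit
vectors $\psi_j$ and isometries $U_j$, into one common space, such that
$\Gamma_j:=U_jV\psi_je^{-i\tau x_jO}$ satisfies
$\|I-\Gamma_0^\dagger\Gamma_j\|\le r$. Put
$\bG=\sum_{j=1}^N\ket j\bra j\ox\Gamma_j$ and $\Xi=\bG-I\ox\Gamma_0$. Then
$\|\Gamma_0^\dagger\Xi\|\le r$ and $\|\Xi\|^2\le2r$.

Choose the probe $\sum_ja_j(u)\ket j\psi_j$ and the isometry
$S_u\sum_j\ket j\bra j\ox U_j$. The resulting family is
$\Gamma(\tau u)=S_u\bG\Phi_u$. As $I\ox\Gamma_0$ commutes with $H_u$,
\begin{align}
\dot\Gamma=S_u\Bigl([\Xi,H_u]\Phi_u+\bG\bigl(\dot\Phi_u-H_u\Phi_u\bigr)\Bigr).
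\end{align}
Here $\|[\Xi,H_u]\|\le4\sqrt{2r}/u_0$. Moreover,
\begin{align}
\bG^\dagger[\Xi,H_u]=[\Gamma_0^\dagger\Xi,H_u]+\Xi^\dagger[\Xi,H_u]
\end{align}
has norm at most $6r\|H_u\|\le12r/u_0$. These bounds, Eq.~\eqref{eq:trunc} and
$\tau'\partial_t=u_0\partial_u$ give the stated leakage and bias.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
We first prove both bounds for a free integer $k\ge1$, with $N=16k^2$.

\prooftag{Achievability bound.}
Let $0<\tau\le1$. Lemma~\ref{lem:interp} applies with $r=\kappa(\tau)$. By
Lemma~\ref{lem:kick} and $\sqrt{nr}\le1+nr$,
\begin{align}
1+\Err_n^{\rm par}\le Ck^4\,\frac{1+n\kappa(\tau)}\tau
\qquad\text{whenever }\tau^k/k!\le1/n.\label{eq:ach}
\end{align}

\prooftag{Converse bound.}
Take an adaptive tester with finite worst-case error $e_n$. We may assume that
its output lies in $[-n,n]$. Purify its operations and make its final
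measurement projective. The whole experiment is then an isometry
$W:E^n\to F^nM_n$, followed by the measurement of a bounded observable $\hat Y$
on the tester's memory $M_n$. Since $\bY W=W\bO$,
\begin{align}
e_n=\|\hat YW-W\bO\|,\qquad\text{and hence}\qquad
\bigl\|\partial_t\bigl(e^{it\hat Y}We^{-it\bO}\bigr)\bigr\|=e_n .
\end{align}
Let $\Omega_t:E^n\to F^n$ be the channel dilated by $We^{-it\bO}$. The unitary
$e^{it\hat Y}$ acts only on the discarded system, so
$\|\Omega_t-\Omega_{t'}\|_\diamond\le2|t-t'|e_n$.

At each use, the tester produces $A_l$ from its memory and absorbs $B_l$ into
it. For any state of the memory, the induced channel from $E_l$ to $F_l$ has the
form in Eq.~\eqref{eq:Ct}. Thus $\Omega_t$ is a $\cC_t$-valued process, and
$\cC_t$ is compact and convex.

Put $\tau=1/(4N(1+e_n))$ and apply Proposition~\ref{prop:common} to the
processes $\Omega_{\tau j/N}$. It supplies the hypothesis of
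Lemma~\ref{lem:interp} with $r=48N^{5/2}/n\le Ck^5/n$. If $\tau^k/k!\le1/n$,
then Lemma~\ref{lem:kick} gives $n\kappa(\tau')\le Ck^5$, where
$1/\tau'\le Ck^6(1+e_n)$. Taking the infimum over testers, we conclude that
\begin{align}
\Kn\le Ck^{11}(1+\Err_n)
\qquad\text{whenever }k!\,(1+\Err_n)^k\ge n.\label{eq:conv}
\end{align}
For $k=\lceil\log_2(2n)\rceil$ we have $k!\ge2^{k-1}\ge n$. So
Eqs.~\eqref{eq:ach} and~\eqref{eq:conv} prove Eq.~\eqref{eq:main}.

\prooftag{Fixed games.}
The function $\Delta$ is semialgebraic, and $e^{-itO}$ is analytic in $t$.
Therefore $\kappa$ has the Puiseux property. It is nondecreasing. Also
$\kappa(\tau)\le\tau$, since keeping $\rho$ fixed gives the overlap $e^{-itO}$.
The minimum over $\cG$ in Eq.~\eqref{eq:kappa} is attained by lower
semicontinuity. So $\kappa(\tau)=0$ exactly when the sets $\cC_t$,
$0\le t\le\tau$, have a common element. It follows that exactly one of the
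hypotheses in (i) and (ii) holds.

In case (i), let $\Gamma$ dilate a common element. By
Lemma~\ref{lem:basic}(b) and (c), the equation $UV\psi e^{-itO}=\Gamma$ has a
solution $(\psi,U)$ for each $t\in[0,\tau]$, in spaces of fixed finite
dimension. The solutions $(t,\psi,U)$ form a compact set. Choosing the
lexicographically least solution for each $t$ is therefore a measurable
selection. It gives a kickback family with $v=b=0$, and Lemma~\ref{lem:kick}
proves (i).

In case (ii), $\kappa(\tau)/\tau^\nu$ is bounded above and below by positive
constants on $(0,1]$. Since $\nu\ge1$, this gives $\Kn=\Theta(n^{1/\nu})$.
Equation~\eqref{eq:ach} with $\tau=n^{-1/\nu}$ and $k=\lceil\nu\rceil$ gives
$\Err_n^{\rm par}=O(n^{1/\nu})$. By Eq.~\eqref{eq:main}, the condition in
Eq.~\eqref{eq:conv} holds with $k=\lceil\nu\rceil+1$ for all large $n$. This
fixed value of $k$ gives the matching lower bound on $\Err_n$.
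\end{proof}

\section{Phase gates}\label{sec:gates}

We now evaluate the exponent in a noiseless example. Let $A=B=\CC^d$ and
$J=\operatorname{diag}(0,1,\dots,d-1)$. At each use the jammer chooses a symbol
$s\in\{0,1,\dots,h\}$, and the tester's input undergoes the gate
$e^{is\theta J}$. We take $O=\frac1h\sum_ss\ket s\bra s$, so the task is to
estimate the total phase, up to a fixed factor.

\begin{theorem}[A hierarchy of precision limits]\label{thm:gates}
Fix integers $h\ge1$ and $d\ge2h$, and an angle $0<\theta<\pi/(hd)$. If $d=2h$,
then $\Err_n$ and $\Err_n^{\rm par}$ are $\Theta(n^{1/(2d)})$. If $d\ge2h+1$,
then both are $O(1)$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $h,d,\theta$. Take
$V=\sum_se^{is\theta J}\ox\ket s_F\bra s_E$. A channel in $\cC_t$ multiplies
$\ket s\bra{s'}$ by a number $c_{s-s'}$, where $c_0=1$ and
$c_{-a}=\overline{c_a}$. Identify it with
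$c=(c_1,\dots,c_h)\in\CC^h\simeq\RR^{2h}$. With $x=t/h$ and
$\gamma(\varphi)=(e^{i\varphi},\dots,e^{ih\varphi})$,
\begin{align}
\cC_t=\operatorname{conv}\{\gamma(j\theta-x):0\le j<d\}.
\end{align}
A nonzero trigonometric polynomial of degree at most $h$ has at most $2h$ zeros
in a period. So any $2h+1$ distinct points of $\gamma$ are affinely independent.
If $d\ge2h+1$, then $\cC_0$ has an interior point. That point belongs to $\cC_t$
for all small $t$, and Theorem~\ref{thm:main}(i) applies.

Now let $d=2h$. We show that $\kappa(\tau)=\Theta(\tau^{2d})$. Define
\begin{align}
\lambda(\varphi):=\prod_{j=0}^{d-1}\sin\frac{\varphi-j\theta}2
=\sum_{|a|\le h}\lambda_ae^{ia\varphi},\qquad
\Lambda_x(c):=\sum_{|a|\le h}\lambda_ae^{iax}c_a .
\end{align}
Then $\cC_t$ is a simplex that spans the hyperplane $\Lambda_x=0$.

\prooftag{Lower bound on $\kappa$.}
By Lemma~\ref{lem:basic}(c), some $c\in\cC_0$ lies within
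$O(\sqrt{\kappa(\tau)})$ of every $\cC_t$ with $0\le t\le\tau$. Hence
$\Lambda_x(c)=O(\sqrt{\kappa(\tau)})$ for $0\le x\le\tau/h$. The function
$e^{ihx}\Lambda_x(c)$ is a polynomial of degree $d$ in $e^{ix}$, with leading
coefficient $\lambda_hc_h$. We have $|\lambda_h|=2^{-d}$ and
$|c_h|\ge\cos(h(d-1)\theta/2)>0$. Lagrange interpolation at $d+1$ equally spaced
values of $x$ in $[0,\tau/h]$ bounds this coefficient by
$O(\tau^{-d}\sqrt{\kappa(\tau)})$. Thus $\kappa(\tau)$ is at least a positive
constant times $\tau^{2d}$.

\prooftag{Upper bound on $\kappa$.}
We use a trigonometric form of Worpitzky's identity. Put
$S_a=\sin\frac{x+a\theta}2$. If $a\le0\le b$ and $b-a+2\le d$, then $S_0$ is a
combination of $S_{a-1}$ and $S_{b+1}$ with positive coefficients that do not
depend on $x$. This follows from
\begin{align}
\sin(\alpha+\beta)\sin z=\sin\beta\,\sin(z-\alpha)+\sin\alpha\,\sin(z+\beta).
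\end{align}
By induction on the number of factors, $S_0^d$ is a combination, with strictly
positive coefficients, of the $d$ products
$S_{j-d+1}\cdots S_j=\lambda(j\theta+x)$, $0\le j<d$. Normalize these
coefficients to a probability vector $w$, and put
$c^*=\sum_jw_j\gamma(j\theta)$. Then $\Lambda_x(c^*)$ is a multiple of
$\sin^d(x/2)$.

The orthogonal projection $c(t)$ of $c^*$ onto the hyperplane $\Lambda_x=0$
therefore satisfies $\|c(t)-c^*\|=O(t^d)$. Its barycentric coordinates are
continuous in $t$ and positive at $t=0$. So $c(t)\in\cC_t$ for small $t$.

It remains to convert this distance to $\Delta$. The channels $c^*$ and $c(t)$
have dilations $\ket s\mapsto\ket s\ox\mathsf e\ket s$ and
$\ket s\mapsto\ket s\ox\mathsf e'\ket s$, where $\mathsf e,\mathsf e'$ are any
square matrices with
\begin{align}
\mathsf e^\dagger\mathsf e=G:=(c^*_{s'-s})_{s,s'},\qquad
\mathsf e'^\dagger\mathsf e'=G':=(c(t)_{s'-s})_{s,s'} .
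\end{align}
The matrix $G$ is a positive combination of projections onto $d\ge h+1$ distinct
Vandermonde vectors, so it is invertible. Choose
$\mathsf e=G^{1/2}$ and
$\mathsf e'=(G^{-1/2}G'G^{-1/2})^{1/2}G^{1/2}$. Then
\begin{align}
\mathsf e^\dagger\mathsf e'=\tfrac12(G+G')+O(\|G'-G\|^2).
\end{align}
The overlap of the two dilations is the diagonal part of this matrix, and $G$
and $G'$ have unit diagonal. Hence $\Delta(c^*,c(t))=O(t^{2d})$.

\medskip
We have shown that $\nu=2d$, and Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

For $d=2$, the sets $\cC_t$ are rotated copies of a chord of the unit circle.
Any two nearby chords cross, so all pairwise distances vanish, although
$\kappa(\tau)=\Theta(\tau^4)$. This is why Proposition~\ref{prop:common} has to
treat more than two sets.

\section{Adaptive tester against a convex model}\label{sec:convex}

For the convex models of Section~\ref{sec:models}, the meters themselves give a
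nearly optimal tester, and no logarithm is lost. Besides IID jammers, these
models include product jammers whose sequence of states obeys convex
constraints, such as a total cost budget or a bound on the drift. They also
include networks of different noisy sensors that respond affinely to a common
field.

\begin{theorem}[Convex models]\label{thm:convex}
Let $\Theta$ be a nonempty finite-dimensional compact convex set. Let
$\cN_l^\vartheta\in\CPTP(A_l\!:\!B_l)$, $1\le l\le n$, and $f(\vartheta)\in\RR$
be affine in $\vartheta\in\Theta$, with all $A_l,B_l$ finite dimensional. Define
\begin{align}
\omega(r):=\max\Bigl\{f(\vartheta')-f(\vartheta):
\sum_{l=1}^n\Delta(\cN_l^\vartheta,\cN_l^{\vartheta'})\le r\Bigr\}.
\end{align}
Let $\Err$ and $\Err^{\rm par}$ be the minimax root-mean-square errors for
$f(\vartheta)$ with adaptive and with parallel testers. Then
\begin{align}
\frac1{8\pi}\,\omega(\pi)\le\frac14\,\omega\Bigl(\frac12\Bigr)
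\le\Err\le\Err^{\rm par}\le\frac12\,\omega(\pi).
\end{align}
If positive constants $a,r$ satisfy $\Err\le a\,\omega(r)$ for all such models,
then $a\ge\frac12$ and $ar\ge\frac\pi2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), the function $\omega$ is concave on $[0,\infty)$.
It is also nonnegative and nondecreasing. This gives the first inequality. The
last assertion is proved in Appendix~\ref{app:sharp}.

\prooftag{Achievability bound.}
Take a supporting line $\alpha+\beta r$ of $\omega$ at $r=\pi$. It has
$\alpha,\beta\ge0$. Increase both coefficients by an arbitrarily small amount.
Then, for all $\vartheta,\vartheta'$,
\begin{align}
\sum_l\Delta(\cN_l^\vartheta,\cN_l^{\vartheta'})
>\frac{f(\vartheta')-f(\vartheta)-\alpha}\beta .
\end{align}
Lemma~\ref{lem:dual}, applied on $\Theta\times\Theta$, gives one meter for each
use. Put $m(\vartheta)=\sum_lm_l(\cN_l^\vartheta)$,
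$q(\vartheta)=\sum_lq_l(\cN_l^\vartheta)$ and $b=f-\beta m$. The conclusion of
the lemma reads
\begin{align}
\bigl(b+\tfrac\beta2q\bigr)(\vartheta')-\bigl(b-\tfrac\beta2q\bigr)(\vartheta)
<\alpha .
\end{align}
So there is a constant $b_0$ with $|b-b_0|+\frac\beta2q\le\frac\alpha2$ on
$\Theta$.

Prepare one pointer in the state $g(t)=\cos(\pi t/2)$ on $(-1,1)$. Couple all
$n$ meters to it, measure $P$, and output $b_0+\beta P$. This tester is
parallel. The final wave function is $\zeta(t)=g(t)\bigotimes_lT_l(t)$. Writing
$m_l$ for $m_l(\cN_l^\vartheta)$, we have
\begin{align}
(P-m)\zeta=-ig'\bigotimes_lT_l
+g\sum_l\bigl(-iT_l'-m_lT_l\bigr)\ox\bigotimes_{l'\ne l}T_{l'} .
\end{align}
There is no boundary term, because $\zeta$ tends to zero at $\pm1$. By
Eq.~\eqref{eq:real}, the $n+1$ terms are orthogonal at each $t$. Hence $P$ has
mean $m$. The inequality $0\le g(t)\le1-t^2$ bounds its variance by
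\begin{align}
\frac{\pi^2}4+q\int_{-1}^1\frac{g(t)^2}{1-t^2}\,dt
\le\frac{\pi^2}4+\frac4\pi q\le\frac{\pi^2}4+\frac\pi2q .
\end{align}
The estimator has bias at most $\alpha/2$ in modulus, and $\beta q\le\alpha$.
Its mean squared error is thus at most
\begin{align}
\frac{\alpha^2}4+\frac{\pi^2\beta^2}4+\frac\pi2\alpha\beta
=\frac{(\alpha+\pi\beta)^2}4 .
\end{align}
Since $\alpha+\pi\beta$ is arbitrarily close to $\omega(\pi)$, the upper bound
follows.

\prooftag{Converse bound.}
Let $\vartheta,\vartheta'$ attain $\omega(\frac12)$. Purify an adaptive tester
with worst-case error $e$, and let $\hat Y$ be its final observable. At each use
choose dilations that attain $\Delta$. The tester's isometries preserve the
inner product of the two global states, and use $l$ changes it by at most
$\Delta(\cN_l^\vartheta,\cN_l^{\vartheta'})$. The final states $\chi,\chi'$
therefore satisfy $|\langle\chi,\chi'\rangle|\ge\frac12$. It follows that
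\begin{align}
\tfrac12\,\omega(\tfrac12)
\le\bigl|\langle(\hat Y-f(\vartheta))\chi,\chi'\rangle
-\langle\chi,(\hat Y-f(\vartheta'))\chi'\rangle\bigr|\le2e .
\end{align}
This proves the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The precision with which a tester can add up a jammer's inputs is governed by a
single use of the complementary channel, with the two roles exchanged. For a
fixed finite-dimensional game, Heisenberg scaling is equivalent to perfect phase
kickback on an interval. Otherwise the error follows a rational power law, which
adaptivity cannot improve, and phase gates already realize infinitely many such
laws. For affine parameters of convex models, two-point bounds determine the
error within a universal factor.

Three questions remain. We do not know whether the logarithms in
Eq.~\eqref{eq:main} are needed for a bound that is uniform over all games. We
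have not determined which rational exponents $\nu$ can occur. Finally, our
results concern one observable and finite-dimensional channels. Several
observables, and bosonic channels with energy constraints, are natural next
cases.

\appendix
\section{Optimality of the constants for convex models}\label{app:sharp}

Suppose that $\Err\le a\,\omega(r)$ for all models in
Theorem~\ref{thm:convex}. In both examples below, $\Theta=[-1,1]$ and
$f(\vartheta)=\vartheta$. If the channels do not depend on $\vartheta$, then
$\Err=1$ and $\omega(r)=2$. Hence $a\ge\frac12$.

For the second constraint, fix $T>0$ and put $\theta=T/n$. Let
$\mathcal U_\varphi$ be conjugation by $e^{i\varphi\sigma_z}$ on a qubit, and
use at every step the channel
\begin{align}
\cN^\vartheta=\frac{1+\vartheta}2\,\mathcal U_\theta
+\frac{1-\vartheta}2\,\mathcal U_{-\theta}.
\end{align}

\prooftag{The modulus.}
Every dilation of $\cN^\vartheta$ has the form $\ket j\mapsto\ket j\ox e_j$,
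where $\langle e_1,e_0\rangle=\cos2\theta+i\vartheta\sin2\theta$. In particular,
$\|e_0-e_1\|\le2\theta$. Take dilations of $\cN^\vartheta$ and
$\cN^{\vartheta'}$ that attain their distance $\Delta$. Then
$|1-\langle e_j,e_j'\rangle|\le\Delta$ and $\|e_j-e_j'\|\le\sqrt{2\Delta}$. Each
term on the right side of
\begin{align}
\langle e_1',e_0'\rangle-\langle e_1,e_0\rangle
=\langle e_1'-e_1,e_0'\rangle+\langle e_1,e_0'-e_0\rangle
\end{align}
thus has modulus at most $\Delta+2\theta\sqrt{2\Delta}$. Consequently,
$|\vartheta'-\vartheta|\sin2\theta\le2\Delta+4\theta\sqrt{2\Delta}$. Inserting
$\Delta\le r/n$ gives $\limsup_{n\to\infty}\omega(r)\le r/T$.

\prooftag{The error.}
We use the following bound of G\'orecki et al.~\cite[Eq.~(14)]{GDWB20}. Let
$\varphi$ be uniform on an interval of length $\delta$, and put $D=2n\delta$.
For large $D$, every adaptive tester with $n$ uses of $\mathcal U_\varphi$ has
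mean squared error at least
\begin{align}
\frac{\pi^2}{4n^2}\Bigl(1-\sqrt{8\log D/D}\Bigr).
\end{align}
Apply this to $\varphi=\vartheta\theta$, so that $D=4T$. We have
$\|\cN^\vartheta-\mathcal U_{\vartheta\theta}\|_\diamond=O(\theta^2)$, and
estimates of $\vartheta$ may be restricted to $[-1,1]$. Replacing all $n$
unitary channels by $\cN^\vartheta$ therefore changes the mean squared error for
$\vartheta$ by $O(T^2/n)$. It follows that
\begin{align}
\liminf_{n\to\infty}\Err\ge\frac\pi{2T}\bigl(1-o(1)\bigr)
\qquad\text{as }T\to\infty .
\end{align}
Comparing this with the bound on the modulus gives $ar\ge\pi/2$. \qed

\end{document}
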